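# Variational Inference for Sparse Deep Learning Can Be Polynomially Slower than Its Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

Contraction rates for spike-and-slab variational inference in deep networks contain a "variational error" of order $s\log n/n$, where $s$ is the sparsity. Worst-case bounds for the exact posterior have the same order, so it is unclear whether the approximation costs anything. We show that it can cost a power of $n$. For every $\eta>0$ there is a well-specified ReLU regression problem in which the variational posterior has squared Hellinger risk at least $n^{-\eta}$, while the exact posterior under the same prior has risk at most $n^{-1/2+\eta}$. The cause is overfitting. A network of width $N$ can route $s$ inputs in $N^s$ equivalent ways. The posterior averages over the routings, whereas the ELBO optimum selects one and uses that choice to fit the noise. Under tempering, the variational in-sample risk is $(2+o_P(1))s\log N/n$ at every fixed temperature, although the tempered posterior has risk at most $n^{-1+\eta}$.

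## 1 Introduction

Sparse Bayesian neural networks are usually trained by variational Bayes (VB). Bai, Song and Cheng (2020) put a spike-and-slab prior on every edge and approximate the posterior by a product of spike-and-slab laws. Their risk bound includes
$$r_n=\frac{(L+1)s}{n}\log N+\frac sn\log\big(p\sqrt{n/s}\big),$$
where $L$, $N$ and $p$ are the depth, width and input dimension. They attribute this term to the variational approximation.

An upper bound cannot establish that attribution. We therefore ask: *is there a target for which VB incurs the error $r_n$ and the posterior it approximates does not?* There is, and the target can be linear. The gap appears even when the variational family contains an essentially perfect estimate.

**Related work.** Upper bounds for VB were proved by Alquier and Ridgway (2020), Yang et al. (2020) and Zhang and Gao (2020). For deep networks, see also Chérief-Abdellatif (2020) and Ohn and Lin (2024).

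The known failures are of a different kind.

- Zhang and Gao (2020) show that a fully factorized family has a trivial rate in a piecewise constant model, where it cannot express ties between neighbouring coordinates.
- Zhong et al. (2025) show that full factorization is suboptimal in a blockmodel, and repair it by grouping variables.
- Coker et al. (2022) prove that wide mean-field networks can revert to the prior. Kurle et al. (2022) relate this underfitting to an "invariance gap" in the ELBO.
- Closest in spirit, Ghorbani et al. (2019) show that mean-field inference reports spurious structure in low-rank models, in a regime where no estimator recovers the signal.

Here the signal is strong and an invariance gap causes overfitting. We know of no earlier separation between the rate of a spike-and-slab variational network and that of its posterior.

Three ideas are borrowed. Reading posterior entropy as a refund is the bits-back argument of Hinton and van Camp (1993). Fitting noise with one vector from each of $s$ groups is the sparse regression code of Venkataramanan et al. (2014). Changing the reference measure is PAC-Bayesian localization (Catoni, 2007).

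**Detailed contributions.** Our first model has one dummy-coded factor and many irrelevant inputs. With likelihood power $\alpha$, and up to factors $n^{o(1)}$, we obtain the following rates.

| Loss | VB (upper and lower bound) | Posterior (upper bound) |
|---|---|---|
| Squared Hellinger risk, $\alpha=1$ | $s/n$ | $(N/n)^{1/2}$ |
| In-sample squared error of the mean, $\alpha=1$ | $s/n$ | $(N/n)^{3/4}$ |
| Either loss, $\alpha<1$ | $s/n$ | $N/n$ |

In this model a network drawn from the VB posterior uses an irrelevant input with probability tending to one. Our second model has the uniform covariates of Bai et al. There the in-sample VB error has exact order $r_n$, while the posterior mean has error $o(r_n)$. All results cover the prior inclusion probability recommended in their Theorem 4.1.

## 2 Preliminaries

**Nonparametric regression.** We observe $Y_i=f_0(X_i)+\epsilon_i$ for $i\le n$. The covariates $X_i\in[-1,1]^p$ are iid, and $\epsilon\sim\mathcal N(0,I_n)$ is independent of them. Expectation over the data is written $\mathbb E$. The squared Hellinger distance is
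$$d^2(P_\theta,P_0)=E_X\big[1-e^{-(f_\theta(X)-f_0(X))^2/8}\big].$$

**Deep neural network.** Let $f_\theta$ be a ReLU network with $L$ hidden layers of width $N$ and $T$ edges, counting biases as edges. Under the prior $\pi$, the coordinates of $\theta$ are iid with law $(1-\lambda)\delta_0+\lambda\mathcal N(0,\sigma_0^2)$. The *gate* of an edge indicates whether it is nonzero. We write $\gamma_{jk}$ for the gate from input $j$ to unit $k$ of the first layer.

**Variational inference.** Put $\Delta_\theta=(f_\theta(X_i)-f_0(X_i))_{i\le n}$. The log-likelihood ratio against the truth is $G(\theta)=\langle\epsilon,\Delta_\theta\rangle-|\Delta_\theta|^2/2$. For fixed $\alpha\in(0,1]$, the negative ELBO is, up to a constant,
$$\Omega(q)=\mathrm{KL}(q\|\pi)-\alpha E_qG .$$
Its minimizer over all distributions is the posterior $\Pi\propto e^{\alpha G}\pi$. Bai et al. take $\alpha=1$ and minimize over the family $\mathcal Q$ of products of laws $(1-\phi_i)\delta_0+\phi_i\mathcal N(\mu_i,\sigma_i^2)$. Define
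$$R(q)=E_q|\Delta_\theta|^2,\qquad M(q)=|E_q\Delta_\theta|^2,\qquad H(q)=nE_q\,d^2(P_\theta,P_0).$$
After division by $n$, these are the in-sample risk, the in-sample error of the mean, and the Hellinger risk.

## 3 Sparse targets with many routings

The first $s$ inputs are relevant. The others are iid uniform on $[-1,1]$ and independent of the first $s$.

**Factor model.** The vector $(x_1,\dots,x_s)$ equals $0$ (the baseline) with probability $1/2$. It equals each unit vector $e_j$ (level $j$) with probability $1/(2s)$. The target is $f_0(x)=x_1+\dots+x_s$.

**Uniform model.** All inputs are iid uniform on $[-1,1]$, and $f_0(x)=(x_1+\dots+x_s)/s$.

At fixed depth, both targets are networks with $s+O(1)$ bounded nonzero parameters. A *routing* is a vector $\mathbf k\in[N]^s$ that sends input $j$ to first-layer unit $k_j$. Set
$$I=s\log N,\qquad J=s\{\log(1/\lambda)+S\},$$
$$(S,F)=\begin{cases}(0,\ N\log n)&\text{in the factor model},\\ (\log(\sqrt n/s),\ s\log\log n)&\text{in the uniform model}.\end{cases}$$

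Here $J$ is the KL cost of fitting $f_0$ with one routing, and $F$ will bound the remainders. The posterior saves $I$ by spreading over routings. Independent gates cannot express "exactly one of these $N$ edges is active", so VB loses that saving. However, VB may choose its routing after seeing the data, and a suitable choice raises the log-likelihood by $I$. The ELBO optimum must collect a gain of this size, and we show that it can do so only by moving away from $f_0$.

## 4 Theoretical results

**Condition 4.1.** The depth $L\ge2$ is fixed, $s=\lfloor n^a\rfloor$ and $N=\lfloor n^b\rfloor$ with $0<b<a<1$, and $n\le p\le n^{O(1)}$. In the factor model $b\ge 2a/(L+1)$. In the uniform model $a<1/4$.

**Condition 4.2.** The variance $\sigma_0^2$ is fixed, and $n^{-O(1)}\le\lambda\le n^{-c_0}/T$ for some $c_0>0$.

**Condition 4.3.** The data-dependent distribution $\widehat q$ satisfies $\Omega(\widehat q)\le\inf_{\mathcal Q}\Omega+o_P(s\log n)$. For each $j\le s$, the gates $\gamma_{j1},\dots,\gamma_{jN}$ are independent under $\widehat q$.

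We assume these conditions throughout. They give $I\asymp J\asymp nr_n\asymp s\log n$ and $F=o(I)$. Condition 4.2 includes the choice $-\log\lambda=\log T+\delta[(L+1)\log N+\log(\sqrt np)]$ of Bai et al., for every $\delta>0$. Condition 4.3 includes their VB posterior.

Constants $c,C>0$ do not depend on $n$, which is taken large. The symbol $\zeta$ denotes a nonnegative function of the data with $\mathbb E\zeta\le C$. It may change between lines but never depends on $q$. We consider only distributions with $\Omega(q)<\infty$.

The first lemma bounds the losses by the objective.

**Lemma 4.1.** *For all $q$,*
$$\mathrm{KL}(q\|\pi)+R(q)+H(q)+E_q\|\theta\|_0\log n\le C\,\Omega(q)_++\zeta .$$

The second exhibits the two ways of using the routings.

**Lemma 4.2.**

1. *$\inf_{\mathcal Q}\Omega\le J-\alpha I+o_P(I)$.*
2. *There is a nonrandom distribution $q_0$ with $\mathbb E(\Omega(q_0)-J+I)_+\le CF$.*

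For the converse we localize the prior. Let $m(\theta)$ count the relevant inputs with no active edge, and let $\bar f_\theta$ be $f_\theta$ clipped to $[-1,1]$. Define
$$W(\theta)=\begin{cases}m(\theta)\log^2n&\text{in the factor model},\\ (n/\log n)\,\|\bar f_\theta-f_0\|^2_{L_2(P_X)}&\text{in the uniform model}.\end{cases}$$
Let $\pi_{\mathbf k}$ be $\pi$ with the inclusion probabilities of the edges $(j,k_j)$ changed to $1/2$. Define the probability measures $\nu=e^{-W}\pi/Z$ and $\nu_{\mathbf k}=e^{-W}\pi_{\mathbf k}/Z_{\mathbf k}$.

**Lemma 4.3.** *We have $W\ge m\log^2n$, and*
$$\log Z\le I-J+CF,\qquad \max_{\mathbf k}\log Z_{\mathbf k}\le -sS+CF.$$
*Moreover, for all $q$,*
$$E_qW\le CF+C(\Omega(q)-J+I)_+/\log n+\zeta .$$

Independence of the gates is used only in the next lemma.

**Lemma 4.4.** *There is a data-dependent routing $\mathbf k$ such that*
$$\mathrm{KL}(\widehat q\|\pi)\ge J+\mathrm{KL}(\widehat q\|\nu_{\mathbf k})-o_P(I).$$

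These lemmas yield the two main results.

**Theorem 4.1 (variational posterior).** *In both models,*
$$(2-o_P(1))I\le R(\widehat q)=O_P(I),\qquad M(\widehat q)\ge(1-o_P(1))I,\qquad H(\widehat q)=s\,n^{o_P(1)}.$$
*If $\alpha<1$, then $R(\widehat q)$ and $M(\widehat q)$ both equal $(2+o_P(1))s\log N$. In the factor model, for every $\alpha\in(0,1]$,*
$$\widehat q(\text{some irrelevant input has an active edge})\to1\quad\text{in probability}.$$

**Theorem 4.2 (posterior).** *Let $q=\Pi$, or let $q$ be any data-dependent distribution with $\Omega(q)\le\Omega(q_0)+1$. In both models,*
$$\mathbb E[R(q)+H(q)]\le\begin{cases}CF,&\alpha<1,\\ C\min\{s\log n,\sqrt{nF}\},&\alpha=1.\end{cases}$$
*For $\alpha=1$, the posterior mean also satisfies $\mathbb EM(\Pi)\le C\sqrt{F\,\mathbb ER(\Pi)}$.*

**Remark (size of the gap).** Substituting $F=N\log n$ gives the table in Section 1. Taking $a$ near $1$, $b$ near $0$ and $L$ large gives the exponents in the abstract. Two hidden layers already suffice for a polynomial gap. With $\alpha=1$, $L=2$, $a=0.9$ and $b=0.6$, the Hellinger risk is $n^{-0.1+o_P(1)}$ for VB and at most $n^{-0.2+o(1)}$ for the posterior.

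**Remark (uniform covariates).** In the uniform model with $\alpha=1$, the VB mean has in-sample error of exact order $s\log n/n$. The posterior mean has error $O(s\sqrt{\log n\log\log n}/n)$. Thus the logarithm in $r_n$ is necessary for VB at a target where it is unnecessary for the posterior mean.

**Remark (which dependence matters).** Theorem 4.1 allows arbitrary dependence among the nonzero weights. Full-covariance or flow-based slabs therefore do not remove the gap while the gates stay independent. In the factor model, however, $q_0$ is a product measure once the $N$ weights leaving each input are treated as one block. VB over all such block products obeys the bounds on $R$ and $H$ in Theorem 4.2.

**Remark (uncertainty quantification).** For $\alpha<1$, the variational spread $R(\widehat q)-M(\widehat q)$ is $o_P(I)$. Consider the smallest in-sample ball around the VB mean with a fixed credible level. By Markov's inequality its coverage tends to zero, even if its radius is multiplied by a constant.

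## 5 Conclusion and discussion

The variational error of sparse deep learning is attained, and it can exceed the posterior risk by a power of $n$. The family is expressive enough: in the factor model, the construction in Section A.2 with $\rho=0$ gives a member of $\mathcal Q$ with risk $O(1/n)$. The ELBO prefers a member that fits noise.

The results have three limits. First, like the guarantee of Bai et al., they concern global near-optima, which gradient training need not find. Second, the polynomial gap uses a categorical covariate; for uniform covariates we prove only a logarithmic, in-sample gap. Third, the statement on irrelevant inputs concerns sampled networks and does not settle the selection rule $\phi_i>1/2$.

## A Proofs of theoretical results

We use the Donsker–Varadhan inequality $E_qh\le\mathrm{KL}(q\|\mu)+\log\int e^hd\mu$ in the following form. Let $\mu$ be a nonrandom probability measure, let $h$ depend on $\theta$ and the data, and let $\mathcal E$ be an event (by default the whole sample space). If $\mathbb E[1_{\mathcal E}\int e^hd\mu]\le e^{u}$, then on $\mathcal E$, simultaneously for all $q$,
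$$E_qh\le\mathrm{KL}(q\|\mu)+u+\zeta. \tag{1}$$
Indeed, $\zeta=\log_+(1_{\mathcal E}e^{-u}\int e^hd\mu)$ has mean at most one.

Write $A(q)=\langle\epsilon,E_q\Delta_\theta\rangle$, so that $E_qG=A-R/2$. For fixed $\theta$ and $t$,
$$\mathbb Ee^{t\langle\epsilon,\Delta_\theta\rangle-t^2|\Delta_\theta|^2/2}=1,\qquad \mathbb Ee^{-|\Delta_\theta|^2/8}\le e^{-nd^2(P_\theta,P_0)}.$$
Hence (1) gives, for each fixed $t$,
$$tA-t^2R/2\le\mathrm{KL}(q\|\mu)+\zeta,\qquad H\le R/8+\mathrm{KL}(q\|\mu)+\zeta. \tag{2}$$

Finally, suppose $\|\theta\|_\infty,\|\theta'\|_\infty\le B$ with $B\ge1$. Induction over the layers gives
$$\|f_\theta\|_\infty\le(TB)^{L+1},\qquad\|f_\theta-f_{\theta'}\|_\infty\le(L+1)(TB)^{L+1}\|\theta-\theta'\|_\infty. \tag{3}$$

### A.1 Proof of Lemma 4.1

Let $\kappa(\theta)=\|\theta\|_0\log n+\|\theta\|_1$. With $w\sim\mathcal N(0,\sigma_0^2)$,
$$\int e^{c_0\kappa}d\pi\le\exp\big(T\lambda n^{c_0}Ee^{c_0|w|}\big)\le C.$$
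Since $\mathbb Ee^{\alpha G}\le1$, applying (1) to $h=\alpha G+c_0\kappa$ gives $c_0E_q\kappa\le\Omega(q)+\zeta$.

Take integers $0\le k\le T$ and $B\ge1$. By (3), the networks with $\|\theta\|_0\le k$ and $\|\theta\|_\infty\le B$ have a $1/n$-net in supremum norm with log-cardinality at most $Ck\log(nB)$. This is at most $C(k\log n+B)$, because $k\log B\le k\log T+B$.

Let $\mu$ mix the uniform laws on these nets with weights proportional to $2^{-k-B}$. Apply (2) with $t=1/4$ to point masses. Every point $\theta'$ of the $(k,B)$ net satisfies
$$\langle\epsilon,\Delta_{\theta'}\rangle\le|\Delta_{\theta'}|^2/8+C(k\log n+B)+\zeta.$$
For arbitrary $\theta$, take $k=\|\theta\|_0$, $B=\lfloor\|\theta\|_\infty\rfloor+1$, and a net point with $|\Delta_\theta-\Delta_{\theta'}|\le n^{-1/2}$. Absorbing $|\epsilon|/\sqrt n$ into $\zeta$ yields
$$\langle\epsilon,\Delta_\theta\rangle\le|\Delta_\theta|^2/4+C\kappa(\theta)+\zeta.$$
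Thus $\mathrm{KL}(q\|\pi)+\alpha R/4\le\Omega(q)+CE_q\kappa+\zeta$. The bound on $H$ follows from (2) with $\mu=\pi$. ∎

### A.2 Proof of Lemma 4.2

Let $K=\lfloor N/5\rfloor$, and write $z_k=x_{s+k}$ for $k\le K$. For $j\le s$ and $k\le K$, define $v_{jk}\in\mathbb R^n$ and $V$ as follows.

- In the factor model, $v_{jk}=(x_{ij}z_{ik})_i$ and $V=n/(6s)$.
- In the uniform model, $v_{jk}=(x_{ij}\operatorname{sgn}z_{ik})_i$ and $V=n/3$.

For $\mathbf k\in[K]^s$ put $v_{\mathbf k}=\sum_jv_{jk_j}$. Let $\rho=\sqrt{2\log K/V}$.

**Step 1: a product measure for each routing.** We construct nonrandom $q_{\mathbf k}\in\mathcal Q$ such that
$$\max_{\mathbf k}\mathrm{KL}(q_{\mathbf k}\|\pi)\le J+Cs\log\log n,\qquad \max_{\mathbf k}E_{q_{\mathbf k}}|\Delta_\theta-\rho v_{\mathbf k}|^2\le Cs, \tag{4}$$
where the second bound holds with probability tending to one.

The gates of $q_{\mathbf k}$ are deterministic. The active edges are the $s$ routing edges $(j,k_j)$ and $O(N)$ auxiliary edges.

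- Each routing edge has bounded mean and standard deviation $e^{-S}/\log n$. It costs $\log(1/\lambda)+S+\log\log n+O(1)$ in KL.
- Each auxiliary edge has a mean specified below and standard deviation $n^{-C'}$, for a large constant $C'$. Their squared means will sum to $O(s)$, so together they cost $O(N\log n+s)$.
- The inactive edges cost at most $-T\log(1-\lambda)\le1$.

This gives the first bound in (4).

For the second, we may restrict to parameters within $\log n$ standard deviations of their means. The complement has mass at most $2Te^{-\log^2n/2}$ and contributes $o(1)$, by (3) and Cauchy–Schwarz. By (3), we may then replace the auxiliary parameters by their means, changing $f_\theta$ by at most $1/n$.

We describe networks with two hidden layers and output in $[-4,4]$. If $L>2$, add $4$, pass the result through one unit per layer, and subtract $4$ at the end. In both models, $K$ first-layer units compute $(z_k+1)_+=z_k+1$. Write $\mathcal J_k=\{j:k_j=k\}$ and $s_k=|\mathcal J_k|$.

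*Factor model.* The routing weights are $w_j\sim\mathcal N(3,1/\log^2n)$, so $w_j\ge2$ under our restriction. The first layer computes $h_k=(\sum_{j\in\mathcal J_k}w_jx_j)_+$. Since $\rho\le1$, the output
$$\sum_k\big[(h_k)_+-(h_k-1-\rho z_k)_+\big]=\sum_k\min(h_k,1+\rho z_k)$$
equals $\sum_jx_j(1+\rho z_{k_j})$. This proves (4).

*Uniform model.* The routing weights are $w_j/\log n$ with $w_j\sim\mathcal N(1,s^2/n)$. Put
$$u_k=\sum_{j\in\mathcal J_k}w_jx_j,\qquad B_k=\sqrt{s_k}\log n+1.$$
The first layer computes $h_k=(u_k+B_k)_+/\log n$. Then $\tilde u_k=\max(u_k,-B_k)$ is an affine function of $h_k$. Five second-layer units per $k$ produce the output
$$\sum_k\big[\tilde u_k/s+\psi(\rho\tilde u_k,z_k)\big],\qquad \psi(u,z)=\tfrac12(|u+z|-|u-z|)=\operatorname{sgn}(uz)\min(|u|,|z|).$$
The squared biases $(B_k/\log n)^2$ sum to $O(s)$, and all other auxiliary means are bounded. The output lies in $[-4,4]$ because $|\tilde u_k|\le|u_k|\le2s_k$ and $\rho s\le1$.

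Call observation $i$ *bad* for $\mathbf k$ if $|\sum_{j\in\mathcal J_k}x_{ij}|>\sqrt{s_k}\log n$ for some $k$. By Hoeffding's inequality this has probability at most $2Ke^{-\log^2n/2}$. The probability that some routing has at least $s$ bad observations is therefore at most $(2nK^2e^{-\log^2n/2})^s\to0$. Each bad observation contributes $O(1)$ to (4).

At every other observation $\tilde u_k=u_k$, because $s^2\log n/\sqrt n\le1$. The corresponding coordinate of $\Delta_\theta-\rho v_{\mathbf k}$ is
$$\sum_j(w_j-1)x_j\big(s^{-1}+\rho\operatorname{sgn}z_{k_j}\big)+\sum_k\big[\psi(\rho u_k,z_k)-\rho u_k\operatorname{sgn}z_k\big].$$
The first sum has second moment at most $4s/n$. The second has absolute value at most $2\rho\sum_ks_k1(|z_k|\le2\rho s)$.

By a Chernoff bound, with probability tending to one, each $k$ has at most $4n\rho s$ observations with $|z_{ik}|\le2\rho s$. By Cauchy–Schwarz, the squares of the second sum then total at most $16n\rho^3s^3$. This is $o(s)$ since $a<1/4$, and (4) follows.

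**Step 2: choosing the routing.** Distinct vectors $v_{jk}$ have expected inner product zero, and $\mathbb E|v_{jk}|^2=V$. By Bernstein's inequality, with probability tending to one, all their inner products are within $\sqrt V\log n$ of their means. In the factor model, vectors with different $j$ are exactly orthogonal. In the uniform model, $s\log n=o(\sqrt V)$. Hence, uniformly in the indices,
$$|v_{\mathbf k}|^2=(1+o(1))sV,\qquad |v_{jk}-v_{jk'}|^2=(2+o(1))V\quad(k\ne k').$$

Condition on covariates satisfying these relations and (4). Sudakov–Fernique comparison with independent Gaussians shows that
$$\max_{\mathbf k}\langle\epsilon,v_{\mathbf k}\rangle=\sum_j\max_k\langle\epsilon,v_{jk}\rangle$$
has mean at least $(1-o(1))s\sqrt{2V\log K}$. Its variance is at most $2sV$, by the Gaussian Poincaré inequality. The maximizing routing therefore satisfies
$$\langle\epsilon,\rho v_{\mathbf k}\rangle\ge(2-o_P(1))I,\qquad|\rho v_{\mathbf k}|^2=(2+o(1))I.$$

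The $K^s$ vectors $E_{q_{\mathbf k}}\Delta_\theta-\rho v_{\mathbf k}$ do not depend on $\epsilon$ and have norm $O(\sqrt s)$. By a union bound, their inner products with $\epsilon$ are uniformly $O_P(\sqrt{sI})=o_P(I)$. Together with (4), this gives $A(q_{\mathbf k})\ge(2-o_P(1))I$ and $R(q_{\mathbf k})=(2+o(1))I$ for the maximizing routing. Thus $E_{q_{\mathbf k}}G\ge I-o_P(I)$, which proves part 1.

**Step 3: averaging over routings.** For nonrandom $q_0$ we have $\mathbb E|A(q_0)|\le\sqrt{\mathbb ER(q_0)}$. It therefore suffices to obtain
$$\mathrm{KL}(q_0\|\pi)\le J-I+CF,\qquad\mathbb ER(q_0)\le CF.$$

In the uniform model, repeat Step 1 with $\rho=0$, and let $q_0$ be the uniform mixture of the $q_{\mathbf k}$. The components have different gate patterns, so mixing lowers the average KL by exactly $s\log K=I-O(s)$. For fixed $\mathbf k$ the expected number of bad observations is $o(1)$. Hence $\mathbb ER(q_0)\le Cs$.

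In the factor model, put $g=s^{1/(L+1)}$ and $t_0=g^{-(L-1)}$. Then $g^2=st_0\le2N$. Give each relevant input exactly one edge, to any of the $N$ first-layer units, with weight $t_0\le|w_j|\le n$. Each first-layer unit $h_k$ adds $1$ to its input before applying the ReLU.

The quantity $u=\sum_{k\le N}(-1)^k(h_k-1)$ is zero at the baseline and has $|u|\ge t_0$ at every other level. Four second-layer units give
$$\min(|u|,t_0)=u_++(-u)_+-(u-t_0)_+-(-u-t_0)_+ .$$
Let each of the remaining $L-1$ affine maps multiply this quantity by $g$. The output is exactly $f_0$ on the support of the design.

This uses $O(N)$ auxiliary parameters, whose squares sum to $O(N)$. Let $\mathcal U$ be the set of such networks with each auxiliary parameter allowed to vary by $n^{-C'}$ and all other edges inactive. Then
$$\pi(\mathcal U)\ge(N\lambda)^s(1-Ct_0)^s(1-\lambda)^Te^{-CN\log n}\ge e^{I-J-CF}.$$
By (3), $|\Delta_\theta|^2\le1$ on $\mathcal U$. Take $q_0=\pi(\cdot\mid\mathcal U)$. ∎

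### A.3 Proof of Lemma 4.3

**Missing inputs.** In the uniform model, $\bar f_\theta$ does not depend on an input with no active edge. Projecting onto those inputs gives $\|\bar f_\theta-f_0\|_2^2\ge m/(3s^2)$. Thus $W\ge m\log^2n$ in both models.

**A volume bound.** Let $m_1$ count the relevant inputs with exactly one active edge. We claim that
$$E_\pi[e^{-W/2}\mid\text{gates}]\le\omega^{m_1}, \tag{5}$$
where $\omega=1$ in the factor model and $\omega=8s\sqrt{\log n/n}$ in the uniform model. Only the second case needs proof.

Let $\mathcal S$ be the set of these inputs and $w$ the vector of their weights. Fix all other parameters. Then $\bar f_\theta(x)=\Psi((w_jx_j)_{j\in\mathcal S},x_{\mathcal S^c})$ for a bounded function $\Psi$ that does not depend on $w$.

Write $x_j=\operatorname{sgn}(w_j)\iota_jy_j$, with independent uniform signs $\iota_j$ and $y_j$ uniform on $[0,1]$. Define $c_j(t)=E[\iota_j\Psi((\iota_lt_l)_{l\in\mathcal S},x_{\mathcal S^c})]$. Bessel's inequality, applied conditionally on $y$, gives
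$$\|\bar f_\theta-f_0\|_2^2\ge E_y\sum_{j\in\mathcal S}D_j^2,\qquad D_j=c_j\big((|w_l|y_l)_l\big)-\operatorname{sgn}(w_j)y_j/s .$$
Put $\tau=n/(2\log n)$. Since $E\log(ey_j)=0$, Jensen's inequality yields
$$e^{-W/2}\le E_y\prod_{j\in\mathcal S}e\,y_j\,e^{-\tau D_j^2}.$$

Integrate over $w$ against the slab density $\varphi$. On each orthant substitute $t_j=|w_j|y_j$. The Jacobian cancels the factor $y_j$, and $\varphi(t_j/y_j)\le\varphi(t_j)$. For fixed $t$, the integral over $y$ now factorizes, and each factor is at most $\int_{\mathbb R}e^{-\tau y^2/s^2}dy\le2s/\sqrt\tau$. Integrating over $t$ and summing over orthants gives the bound $(2es/\sqrt\tau)^{m_1}$. This proves (5).

**Normalizing constants.** By (5), the conditional mean of $e^{-W}$ given the gates is at most $e^{-m\log^2n/2}\omega^{m_1}$, under both $\pi$ and $\pi_{\mathbf k}$. For each relevant input, separate the cases of zero, one, and at least two active edges. This gives
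$$Z\le\big(e^{-\log^2n/2}+N\lambda\omega+(N\lambda)^2\big)^s,\qquad Z_{\mathbf k}\le\big(e^{-\log^2n/2}+\omega+N\lambda\big)^s .$$
We have $N\lambda\le1/p\le\omega/s$, and $N\lambda\omega$ is only polynomially small. So $Z\le C(N\lambda\omega)^s$ and $Z_{\mathbf k}\le C\omega^s$. Both stated bounds follow from $s\log\omega\le-sS+CF$.

**The mean of $W$.** In the uniform model,
$$\|\bar f_\theta-f_0\|_2^2\le E_X\min\{(f_\theta-f_0)^2,4\}\le Cd^2(P_\theta,P_0).$$
Thus $E_qW\le CH/\log n$. The claim follows from Lemma 4.1 and $J\le CF\log n$.

In the factor model we use a test. For each level and for the baseline, sum $\operatorname{sgn}(Y_i-1/2)$ over the corresponding observations. Let $\mathcal E$ be the event that each of the $s$ level sums is at least $n/(10s)$ and the baseline sum is at most $-n/10$. Since $P(|\epsilon_1|\le1/2)>0.38$, Bernstein's inequality gives $P_0(\mathcal E^c)\le(s+1)e^{-cn/s}$.

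Under $P_\theta$, the $m$ levels with no active edge share the baseline's conditional law of $Y$. There are two cases.

- If $\operatorname{sgn}(Y-1/2)$ has nonnegative mean under that law, the baseline requirement has probability at most $e^{-cn}$.
- Otherwise, the total of the $m$ level sums has negative mean and variance at most $nm/(2s)$. On $\mathcal E$ it is at least $nm/(10s)$.

In either case Bernstein's inequality gives $P_\theta(\mathcal E)\le e^{-cmn/s}$. By Jensen's inequality and $n/s\gg\log^3n$,
$$\mathbb E[1_{\mathcal E}e^{\alpha G}]\le P_\theta(\mathcal E)^\alpha\le e^{-(1+\log n)W}.$$
Apply (1) with $\mu=\pi$, $h=\alpha G+W\log n$ and $u=\log Z$. On $\mathcal E$,
$$E_qW\cdot\log n\le\Omega(q)-J+I+CF+\zeta.$$
Off $\mathcal E$, use $W\le s\log^2n$ and absorb $1_{\mathcal E^c}\,s\log^2n$ into $\zeta$. ∎

### A.4 Proof of Lemma 4.4

Lemmas 4.1–4.3 and Condition 4.3 give
$$E_{\widehat q}\|\theta\|_0=O_P(s),\qquad E_{\widehat q}W=o_P(I),\qquad E_{\widehat q}m=o_P(s).$$
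Let $\phi_{jk}=\widehat q(\gamma_{jk}=1)$, and let $k_j$ maximize $\phi_{jk}$ over $k$. Fix $\eta\in(0,1)$ and $B>0$.

Suppose $\phi_{jk_j}\le1-\eta$ and $\sum_k\phi_{jk}\le B$. By independence, input $j$ has no active edge with probability $\prod_k(1-\phi_{jk})\ge e^{-B/\eta}$. Consequently
$$\#\{j\le s:\phi_{jk_j}\le1-\eta\}\le B^{-1}E_{\widehat q}\|\theta\|_0+e^{B/\eta}E_{\widehat q}m .$$
Let $n\to\infty$, then $B\to\infty$, then $\eta\to0$. This shows $\sum_j\phi_{jk_j}=s-o_P(s)$. Hence
$$\mathrm{KL}(\widehat q\|\pi)-\mathrm{KL}(\widehat q\|\pi_{\mathbf k})\ge\log(1/\lambda)\sum_j\phi_{jk_j}-s\log2=s\log(1/\lambda)-o_P(I).$$
By Lemma 4.3,
$$\mathrm{KL}(\widehat q\|\pi_{\mathbf k})-\mathrm{KL}(\widehat q\|\nu_{\mathbf k})=-E_{\widehat q}W-\log Z_{\mathbf k}\ge sS-o_P(I).$$
Adding the two displays proves the lemma. ∎

### A.5 Main theorems

**Proof of Theorem 4.1.** Evaluate $A,R,M,H$ at $\widehat q$. Let $U=\mathrm{KL}(\widehat q\|\nu_{\mathbf k})\ge0$, with $\mathbf k$ from Lemma 4.4. Lemmas 4.1, 4.2 and 4.4 show that $R$, $H$ and $U$ are $O_P(I)$, and that
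$$A-R/2\ge I+U/\alpha-o_P(I). \tag{6}$$

*In-sample risk.* The mixture $\mu_1=N^{-s}\sum_{\mathbf k'}\nu_{\mathbf k'}$ is nonrandom, and $\mathrm{KL}(\widehat q\|\mu_1)\le I+U$. By (2), for each fixed $t$,
$$tA-t^2R/2\le I+U+\zeta. \tag{7}$$
Comparing (6) with the case $t=1$ gives
$$A-R/2=I+U+o_P(I),\qquad(1-\alpha)U=o_P(I). \tag{8}$$
Substituting (8) into (7) gives $(t-1)(I+U-tR/2)\le o_P(I)$. Take $t=1\pm\eta$, and let $\eta\to0$ after $n\to\infty$. We obtain
$$R=2(I+U)+o_P(I),\qquad A=2(I+U)+o_P(I). \tag{9}$$
This proves the claims about $R$.

*Error of the mean.* Draw $\theta,\theta'$ independently from $\widehat q$, and use the reference measure $\mu_2=N^{-s}\sum_{\mathbf k'}\nu_{\mathbf k'}\otimes\nu_{\mathbf k'}$. The routing is paid for only once, so $\mathrm{KL}(\widehat q\otimes\widehat q\|\mu_2)\le I+2U$. The argument for (2), applied to $(\Delta_\theta+\Delta_{\theta'})/2$, gives
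$$tA-t^2(R+M)/4\le I+2U+\zeta .$$
With $t=2$, (9) yields $M\ge I-o_P(I)$. If $\alpha<1$, then $U=o_P(I)$, and $t=1$ yields $M\ge2I-o_P(I)$. The matching upper bound is $M\le R$.

*Hellinger risk.* Fix $\eta\in(0,1)$. For all $\ell\ge0$,
$$\ell^{1+\eta}1(\ell\le n^2)\le1+(1+\eta)(\ell-1)+9n^{2\eta}(\sqrt\ell-1)^2 .$$
For $\ell\le4$, this follows from $\ell^\eta\le1+\eta(\ell-1)$ and $(\ell-1)^2\le9(\sqrt\ell-1)^2$. For $\ell\ge4$, it follows from $\ell\le4(\sqrt\ell-1)^2$.

When $\ell$ is the likelihood ratio of one observation, the right side has mean $1+18n^{2\eta}d^2(P_\theta,P_0)$. The event $\mathcal E=\{\max_i\epsilon_i^2\le4\log n\}$ has probability tending to one. On it, every such ratio is at most $n^2$, for all $\theta$.

We may therefore apply (1) with $\mu=\mu_1$, $u=0$ and $h=(1+\eta)G-18n^{1+2\eta}d^2(P_\theta,P_0)$. On $\mathcal E$,
$$(1+\eta)(A-R/2)\le I+U+18n^{2\eta}H+\zeta .$$
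By (8), $18n^{2\eta}H\ge(\eta-o_P(1))I$. Since $\eta$ is arbitrary and $H=O_P(I)$, we get $H=s\,n^{o_P(1)}$.

*Irrelevant inputs.* In the factor model, let $\mathcal B$ be the set of networks with an active edge from an irrelevant input, and let $\beta=\widehat q(\mathcal B)$. Off $\mathcal B$, the vector $\Delta_\theta$ lies in a subspace of dimension at most $s+1$ determined by the covariates. Hence $\sup_{\mathcal B^c}G\le O_P(s)$.

If $\beta>0$, let $q'=\widehat q(\cdot\mid\mathcal B)$. The chain rule gives $\beta\,\mathrm{KL}(q'\|\nu_{\mathbf k})\le U+\log2$. Also, (2) with $\mu_1$ gives $E_{q'}G\le I+\mathrm{KL}(q'\|\nu_{\mathbf k})+\zeta$. Thus, whether or not $\beta>0$,
$$E_{\widehat q}G\le\beta I+U+O_P(s).$$
Comparison with (8) forces $\beta\to1$ in probability. ∎

**Proof of Theorem 4.2.** Bars denote expectations over the data. Lemmas 4.1 and 4.2 give $\bar R+\bar H\le Cs\log n$. In particular $A$ is integrable, since $|A|\le|\epsilon|\sqrt R$.

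Put $\Gamma=\bar A-\bar R/2$ and $D=1+\mathbb E\,\mathrm{KL}(q\|\nu)$. We have the identity
$$\mathrm{KL}(q\|\nu)=\Omega(q)+\alpha E_qG+E_qW+\log Z.$$
Combining it with Lemmas 4.2 and 4.3, and taking expectations in (2), gives
$$D\le\alpha\Gamma+CF,\qquad t\Gamma+t(1-t)\bar R/2\le D\quad(t\in\mathbb R),\qquad \bar H\le\bar R/8+D. \tag{10}$$
Since $D\ge0$, we have $\Gamma\ge-CF$. Taking $t=1/2$ then gives $\bar R+\bar H\le C(D+F)$. It remains to bound $D$.

If $\alpha<1$, the case $t=1$ gives $\Gamma\le D$. Hence $D\le CF$.

Let $\alpha=1$. If $\Gamma\le0$, then again $D\le CF$. Otherwise, fix $v>0$ and let $h$ be the log density ratio of $\mathcal N(\Delta_\theta,vI_n)$ to $\mathcal N(0,I_n)$, evaluated at $\epsilon$. Apply (1) with $\mu=\nu$ and take expectations. Since $\mathbb EE_q|\epsilon-\Delta_\theta|^2=n-2\Gamma$,
$$D\ge-\frac n2\log v-\frac{n-2\Gamma}{2v}+\frac n2 .$$
Finiteness of $D$ forces $2\Gamma<n$. Choosing $v=1-2\Gamma/n$ gives
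$$D\ge-\frac n2\log(1-2\Gamma/n)\ge\Gamma+\Gamma^2/n.$$
By (10), $\Gamma\le C\sqrt{nF}$. Hence $D\le C\sqrt{nF}$.

Finally, take $q=\Pi$ and $\alpha=1$. Differentiating the posterior gives $\partial_{\epsilon_i}E_\Pi\Delta_{\theta,i}=\operatorname{Var}_\Pi(\Delta_{\theta,i})$, which is integrable because $\bar R<\infty$. Gaussian integration by parts yields $\bar A=\bar R-\bar M$, so $\Gamma=\bar R/2-\bar M$. Setting $t=1-\eta$ in (10) gives
$$\eta\bar M\le\eta^2\bar R/2+CF\qquad\text{for all }\eta>0.$$
Optimizing over $\eta$ proves $\bar M\le C\sqrt{F\bar R}$. ∎
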